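# Conditional Calibration by Separation: A Short Proof for Identifiable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who is right about a distribution should also be right about its mean, its quantiles, and similar summaries. Gneiting and Resin made this precise: for every functional T induced by an identification function, auto-calibration implies conditional T-calibration, which in turn implies unconditional T-calibration. We give a simpler proof. If the posited and the recalibrated value differ, a fixed rational number lies between them on an event of positive probability. One expectation over this event, computed in two ways, then has incompatible signs. The argument treats both ends of an interval-valued functional at once and uses no continuity. It also covers infinite integrals and infinite functional values, where a step of the original proof fails. Fixing a threshold likewise gives a short proof of the optimality of the pool-adjacent-violators algorithm, on which the empirical part of their theory rests.

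## 1 Introduction

Users of a predictive distribution often act on one number derived from it, and that number should be trustworthy. A random predictive distribution $F$ is auto-calibrated if it is the conditional law of the outcome $Y$ given $F$ (Tsyplakov, 2013). A user who sees only a summary $\mathrm T(F)$ conditions on less, and needs $\mathrm T(F)$ to be correct for this coarser conditional law. This can fail, for instance for the variance. The central result in the calibration theory of Gneiting and Resin (2023, Theorem 2.11) is that

$$\text{auto-calibration}\ \Longrightarrow\ \text{conditional T-calibration}\ \Longrightarrow\ \text{unconditional T-calibration}$$

whenever T is induced by an identification function, as moments, quantiles and expectiles are.

The reason is that averaging preserves signs. This idea drives the original proof, and it is closely related to the convex level sets of Osband (1985) and the measure convex acceptance sets of Weber (2006). Later work has proceeded through level sets. Noarov and Roth (2023) treat continuous real-valued functionals under regularity conditions, and Derr et al. (2026) pass through the intermediate notion of distribution calibration. Resin et al. (2026) derive conditional calibration from distribution calibration under a mixture condition on the level sets, which they verify for elicitable functionals.

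In Section 2 we treat the first implication as a uniqueness statement, and prove it in the way one proves that conditional expectations are unique: by integrating over an event on which two candidates disagree. That device is textbook material. Our contribution is the observation that it reduces the implication, in its full generality, to one chain of inequalities at one nonrandom point. The only result we quote is the standard formula for integration against a conditional law.

Section 3 applies the same sign property to the empirical setting, and Section 4 compares the proof with earlier ones. Examples on the scope of the assumptions are collected in Appendix A. References to numbered statements and proofs of Gneiting and Resin are to the arXiv version of October 2022.

## 2 Identifiable functionals and notions of calibration

We identify distributions with their cumulative distribution functions (CDFs), use "increasing" in the weak sense, and write $g_+$ and $g_-$ for the positive and negative parts of a function $g$. A function is *quasi-integrable* if at least one of these parts has a finite integral. Conditioning $\sigma$-algebras are taken to contain the null sets, and relations between random variables hold almost surely.

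### 2.1 Prediction spaces and conditional laws

As in Gneiting and Ranjan (2013), let the real-valued outcome $Y$ and the random CDF $F$ be defined on a probability space $(\Omega,\mathcal A,\mathbb Q)$.

For every $\sigma$-algebra $\mathcal B\subseteq\mathcal A$ there is a regular conditional law $K=\mathcal L(Y\mid\mathcal B)$. If $X$ is a $\mathcal B$-measurable real random variable and $h\ge 0$ is measurable, then

$$\mathbb E\,[h(X,Y)]=\mathbb E\left[\int h(X,y)\,\mathrm dK(y)\right] \tag{1}$$

(Kallenberg, 2002, Theorems 6.3 and 6.4). By subtraction, (1) holds in $[-\infty,\infty]$ for a signed $h$, provided the common value is finite for $h_+$ or for $h_-$. For the first implication we need only the case $h(X,Y)=\mathbf 1_A\,g(Y)$ with $A\in\mathcal B$. This case is the definition of $K$, extended from indicator functions $g$ by monotone convergence.

The forecast $F$ is *auto-calibrated* if $F(y)=\mathbb Q(Y\le y\mid F)$ for every $y\in\mathbb R$. Since finite measures are determined by their values on half-lines, this says that $F=\mathcal L(Y\mid F)$.

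### 2.2 Identification functions

An *identification function* is a measurable function $V\colon\mathbb R^2\to\mathbb R$ that is increasing and left-continuous in its first argument (Jordan et al., 2022). Left-continuity plays no role until Section 3. Let $\mathcal F$ be a class of distributions under each of which $V(x,\cdot)$ is quasi-integrable for all $x$. For $P\in\mathcal F$ put $V(x,P)=\int V(x,y)\,\mathrm dP(y)$. The functional *induced* by $V$ is the interval $\mathrm T(P)=[\mathrm T^-(P),\mathrm T^+(P)]\subseteq[-\infty,\infty]$, where

$$\mathrm T^-(P)=\sup\{x:V(x,P)<0\},\qquad \mathrm T^+(P)=\inf\{x:V(x,P)>0\}. \tag{2}$$

Throughout, $\tau$ stands for either $\mathrm T^-$ or $\mathrm T^+$. As $V(\cdot,P)$ is increasing, each set in (2) is a half-line, the real line, or empty. Hence

$$x<\tau(P)\ \Longrightarrow\ V(x,P)\le0,\qquad x>\tau(P)\ \Longrightarrow\ V(x,P)\ge0, \tag{3}$$

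where the first conclusion is strict if $\tau=\mathrm T^-$, and the second is strict if $\tau=\mathrm T^+$.

For the same reason, $x$ may be restricted to the rationals in (2). Thus $\tau(K)$ is $\mathcal B$-measurable whenever $K$ is a $\mathcal B$-measurable random member of $\mathcal F$. In particular,

$$\sigma(\mathrm T(F))=\sigma(\mathrm T^-(F),\mathrm T^+(F))\subseteq\sigma(F).$$

### 2.3 Conditional and unconditional calibration

The following correspond to Assumption 2.6 and Definitions 2.7 and 2.9 of Gneiting and Resin (2023).

**Assumption 2.1.** Both $F$ and $G=\mathcal L(Y\mid\mathrm T(F))$ belong to $\mathcal F$.

**Definition 2.2.** Under Assumption 2.1, the forecast $F$ is

(a) *conditionally T-calibrated* if $\mathrm T(G)=\mathrm T(F)$;

(b) *unconditionally T-calibrated* if, for all $\varepsilon>0$,

$$\mathbb E\,[V(\mathrm T^+(F)-\varepsilon,Y)]\le0\le\mathbb E\,[V(\mathrm T^-(F)+\varepsilon,Y)]. \tag{4}$$

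Here, as in the original definition, (4) presupposes that its terms make sense: $\mathrm T^\pm(F)$ are finite, and the expectations exist in $[-\infty,\infty]$ (see Example A.3). Nothing of the kind is assumed in part (a). Gneiting and Resin also restrict the form of $V$ in part (b), through their Assumption 2.8, so that the notion depends on T alone. We keep $V$ fixed and do not need this restriction.

**Theorem 2.3** (Gneiting and Resin, 2023). *Let* T *be induced by an identification function, and let Assumption 2.1 hold.*

(a) *If $F$ is auto-calibrated, it is conditionally* T*-calibrated.*

(b) *If $F$ is conditionally* T*-calibrated, it is unconditionally* T*-calibrated.*

*Proof.* (a) Suppose that $\tau(F)\ne\tau(G)$ with positive probability. Then for some rational $x$ one of the events

$$\{\tau(F)<x<\tau(G)\}\qquad\text{and}\qquad\{\tau(G)<x<\tau(F)\}$$

has positive probability. Call it $A$, and let $g=V(x,\cdot)$ in the first case and $g=-V(x,\cdot)$ in the second. By (3),

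$$\int g\,\mathrm dF\ \ge\ 0\ \ge\ \int g\,\mathrm dG\qquad\text{on }A,$$

and one of the two inequalities is strict throughout $A$. In particular, $\int g_+\,\mathrm dG$ is finite on $A$. We replace $A$ by $A\cap\{\int g_+\,\mathrm dG\le n\}$, with $n$ so large that the probability remains positive. Now $A\in\sigma(\mathrm T(F))\subseteq\sigma(F)$ and $\mathbb E[\mathbf 1_A\,g_+(Y)]\le n$, so (1) applies with $K=F$ and with $K=G$:

$$0\ \le\ \mathbb E\left[\mathbf 1_A\int g\,\mathrm dF\right]=\mathbb E\,[\mathbf 1_A\,g(Y)]=\mathbb E\left[\mathbf 1_A\int g\,\mathrm dG\right]\ \le\ 0 .$$

One of the inequalities is strict, a contradiction.

(b) The variable $X=\mathrm T^+(F)-\varepsilon$ is $\sigma(\mathrm T(F))$-measurable and smaller than $\mathrm T^+(G)$. So (1) and (3) give $\mathbb E[V(X,Y)]=\mathbb E[V(X,G)]\le0$. For $X=\mathrm T^-(F)+\varepsilon>\mathrm T^-(G)$ they give the reverse inequality. ∎

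The truncation at level $n$ only ensures that the middle expectation exists. It can be dropped if $V(x,Y)$ is integrable, as it always is for quantiles.

All that part (a) uses about the two $\sigma$-algebras is that they are nested and that the smaller one determines $\tau(F)$. The same lines therefore prove the following.

**Proposition 2.4.** *Let $\mathcal B\subseteq\mathcal A_0\subseteq\mathcal A$ be $\sigma$-algebras such that $K_0=\mathcal L(Y\mid\mathcal A_0)$ and $K=\mathcal L(Y\mid\mathcal B)$ belong to $\mathcal F$. If $\tau(K_0)$ is $\mathcal B$-measurable, then $\tau(K)=\tau(K_0)$.*

Taking $\mathcal A_0=\sigma(\mathrm T(F))$ and $\mathcal B=\sigma(\tau(F))$ shows that a conditionally T-calibrated forecast satisfies $\tau(\mathcal L(Y\mid\tau(F)))=\tau(F)$, whenever this conditional law lies in $\mathcal F$. This is the conditional part of Proposition 2.18 of Gneiting and Resin (2023), which thus needs no separate proof.

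## 3 Empirical calibration and score decompositions

The empirical results of Gneiting and Resin (2023) rest on their Theorem 3.1, which they quote from Jordan et al. (2022). We show that it, too, follows quickly from (3). This section is not needed for Theorem 2.3.

### 3.1 The pool-adjacent-violators algorithm

Consider data $(x_1,y_1),\dots,(x_n,y_n)$ with $x_1\le\dots\le x_n$. For a nonempty index set $B$, let $\delta_B$ be the empirical distribution of $(y_i)_{i\in B}$, and suppose that the values $\tau_B=\tau(\delta_B)$ are finite.

The pool-adjacent-violators algorithm starts from the partition of $\{1,\dots,n\}$ into singletons. As long as some block $B$ and its right neighbor $C$ satisfy $\tau_B>\tau_C$, it merges one such pair. It returns $\hat x_1\le\dots\le\hat x_n$, where $\hat x_i=\tau_B$ for the final block $B$ that contains $i$.

We use scoring functions of mixture form (Ehm et al., 2016; Jordan et al., 2022),

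$$\mathrm S(x,y)=\int\big(\mathbf 1\{\eta\le x\}-\mathbf 1\{\eta\le y\}\big)\,V(\eta,y)\,\mathrm dH(\eta), \tag{5}$$

where $H$ is a locally finite measure. In the proof below, the reduction to a fixed threshold $\eta$ is due to Jordan et al. (2022). The principle that pooling retains an optimal solution is classical (Ayer et al., 1955; Barlow et al., 1972).

**Theorem 3.1** (Jordan et al., 2022). *Let $I$ be uniform on $\{1,\dots,n\}$. Then $\tau(\mathcal L(y_I\mid\hat x_I))=\hat x_I$. Moreover, for every* S *of the form (5) and all real $t_1\le\dots\le t_n$,*

$$\sum_{i=1}^n\mathrm S(\hat x_i,y_i)\le\sum_{i=1}^n\mathrm S(t_i,y_i). \tag{6}$$

*Proof.* The first claim is Proposition 2.4 for the class of finitely supported distributions, with $Y=y_I$, with $\mathcal A_0$ generated by the final block that contains $I$, and with $\mathcal B=\sigma(\hat x_I)$.

Put $w_\eta(U)=\sum_{i\in U}V(\eta,y_i)$. The right side of (6) minus the left side equals

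$$\int\big[w_\eta(\{i:t_i\ge\eta\})-w_\eta(\{i:\hat x_i\ge\eta\})\big]\,\mathrm dH(\eta).$$

So it suffices to fix $\eta$ and show that $\{i:\hat x_i\ge\eta\}$ minimizes $w_\eta$ among the *tails* $\{k,\dots,n\}$, the empty one included. By (3) and left-continuity,

$$w_\eta(B)\le0\ \text{ if }\ \tau_B\ge\eta,\qquad w_\eta(B)\ge0\ \text{ if }\ \tau_B<\eta. \tag{7}$$

We claim that at every stage some minimizing tail is a union of blocks. This holds initially. Merging $B$ and $C$ matters only if the tail begins with $C$. If $\tau_B\ge\eta$, add $B$ to the tail. Otherwise $\tau_C<\tau_B<\eta$, and we remove $C$ from it. By (7), neither move increases $w_\eta$, which proves the claim.

At termination, (7) shows that $\{i:\hat x_i\ge\eta\}$ minimizes $w_\eta$ among all unions of blocks. By the claim, it is a minimizing tail. ∎

### 3.2 Score components

Let $\widehat{\mathrm S}$, $\widehat{\mathrm S}_{\rm rc}$ and $\widehat{\mathrm S}_{\rm mg}$ be the mean scores of the values $x_i$, the values $\hat x_i$, and the constant $\tau_{\{1,\dots,n\}}$, respectively. Taking $t_i=x_i$ and then $t_i=\tau_{\{1,\dots,n\}}$ in (6) shows that the miscalibration and discrimination components are nonnegative:

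$$\mathsf{MCB}=\widehat{\mathrm S}-\widehat{\mathrm S}_{\rm rc}\ge0,\qquad \mathsf{DSC}=\widehat{\mathrm S}_{\rm mg}-\widehat{\mathrm S}_{\rm rc}\ge0 .$$

If $\mathsf{UNC}=\widehat{\mathrm S}_{\rm mg}$ is positive, the coefficient of determination $\mathrm R^*=(\mathsf{DSC}-\mathsf{MCB})/\mathsf{UNC}$ equals $1-\widehat{\mathrm S}/\widehat{\mathrm S}_{\rm mg}$. It therefore lies in $[0,1]$ when S is nonnegative and the $x_i$ minimize the mean score over a class of fits that contains the constants.

## 4 Discussion

The original proof of Theorem 2.3(a) is itself short. It derives the identity $V(x,G)=\mathbb E[V(x,F)\mid\mathrm T(F)]$ for fixed $x$ and then uses it at random points on and near the endpoints of $\mathrm T(F)$. The behavior at the endpoints is what requires care, and by working strictly between $\tau(F)$ and $\tau(G)$ we never meet it. Table 1 lists the differences. Our proof of part (b) is the original argument, written out.

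**Table 1.** Ingredients of the two proofs of Theorem 2.3(a).

| | Gneiting and Resin (2023) | Section 2 |
|---|---|---|
| First argument of $V$ | $\mathrm T^+(F)$, $\mathrm T^+(F)+\varepsilon$, $\mathrm T^-(F)\pm\varepsilon$ | one rational number |
| Probabilistic tool | iterated conditional expectations with a random argument substituted | the definition of a conditional law |
| Properties of $V(\cdot,y)$ | increasing and left-continuous | increasing |
| The two endpoints | two analogous arguments | one argument |
| Infinite integrals or endpoints | need an amendment (Examples A.1 and A.2) | covered |

The route through level sets has more layers. Convexity of the level sets is easy to check but does not suffice (Example A.4). Closure under arbitrary mixtures is the special case of Theorem 2.3(a) in which $\mathrm T(F)$ is constant. On that route one proves this case first and then lifts it to a random $\mathrm T(F)$. Deriving the special case from elicitability requires, in addition, a strictly consistent scoring function on $\mathcal F$, which is not among the hypotheses of the theorem. Our proof needs neither a scoring function nor a lifting step.

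This comparison with Resin et al. (2026) concerns the structure of their results, not the details of their proofs. Their framework also reaches functionals such as the mode, whereas our argument depends on the order of the real line through (3).

## Appendix A: Supporting examples

**Example A.1** (Infinite integrals). The original proof uses the inequality $V(\mathrm T^+(F),F)\le0$, which can fail under the stated hypotheses. Let $V(x,y)=1+x|y|$, let $Y$ be standard Cauchy, and let $F=\mathcal L(Y)$ and $\mathcal F=\{F\}$. Each $V(x,\cdot)$ is bounded on one side and hence quasi-integrable. Its integral is $-\infty$ for $x<0$, is $1$ at $x=0$, and is $+\infty$ for $x>0$. Thus $\mathrm T^+(F)=0$ and $V(\mathrm T^+(F),F)=1$. The original argument can be repaired here by moving to $\mathrm T^+(F)-\varepsilon$.

**Example A.2** (Infinite endpoints). Let $V(x,y)=x-y$, and let $\mathcal F$ consist of all distributions on $[0,\infty)$. On the event that $F$ has infinite mean, $\mathrm T^-(F)=\mathrm T^+(F)=\infty$, so $V$ cannot be evaluated at the points used in the original proof. The proof of Theorem 2.3(a) applies unchanged, since any two distinct extended real numbers have a rational between them.

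**Example A.3** (Existence of the expectations in (4)). Let $V(x,y)=x-y$ on the class of distributions with finite mean. Let $C$ be standard Cauchy, let $Z$ be an independent standard normal variable, and put $Y=C+(1+C^2)^{1/2}Z$. The forecast $F=\mathcal N(C,1+C^2)$ is auto-calibrated, and $G=F$. Yet both the positive and the negative part of $V(C-\varepsilon,Y)=-\varepsilon-(1+C^2)^{1/2}Z$ have infinite expectation. So the existence of the expectations in (4) must be read as part of the definition, whichever proof is used.

**Example A.4** (Convex level sets). Let $\mathrm T(P)=1$ if $P$ has bounded support, and $\mathrm T(P)=0$ otherwise. Both level sets are convex. If $Y$ is standard normal and $F$ is the point mass at $Y$, then $F$ is auto-calibrated and $\mathrm T(F)=1$, whereas $\mathrm T(\mathcal L(Y\mid\mathrm T(F)))=0$.
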